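# Clustering under nDCG: An Almost-Linear-Time Approximation and a Matching Sum-of-Squares Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Several extreme classification methods group sparse non-negative vectors so that each group is described well by one ranking of the coordinates, as measured by nDCG. We study how well this objective can be optimized with $K$ groups, for untruncated nDCG with the usual logarithmic discount. We give a randomized algorithm that returns a balanced partition whose expected value is within $O(\sqrt{\log K/\log\log K})$ of the best partition, balanced or not. Up to logarithmic factors, it takes time $K^{o(1)}$ per non-zero entry of the input. For smaller $\alpha\ge1$, ratio $O(\alpha)$ is attained with overhead $K^{O(K^{1/\alpha^2})}$. We prove a matching unconditional lower bound for the sum-of-squares hierarchy on the natural integer program: a gap of $\alpha$ survives to degree $K^{\Omega(1/\alpha^2)}$. Under a stated hypothesis on planted linear systems, no polynomial-time algorithm improves our ratio by more than a constant factor.

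## 1 Introduction

Tree-based methods for extreme classification repeatedly divide a set of sparse vectors into groups and summarize each group by a ranking. FastXML [Prabhu and Varma, 2014] does this with label vectors. The DEFRAG-N method of Jalan and Kar [2019] does it with vectors that represent features, and then sums the features in each group to reduce dimension. Both score a group by normalized discounted cumulative gain (nDCG), and both find their groups by recursive two-way splits and alternating optimization.

The guarantees of Jalan and Kar depend on the Euclidean error of whichever partition is found. They leave open whether a nearly best partition can be found, and they do not cover the nDCG objective. An answer suited to their setting has three requirements.

1) **Quality**: the partition should compete with the best one even when $K$ is very large. DEFRAG uses about one cluster for every eight features.

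2) **Balance**: the clusters should have equal sizes.

3) **Scale**: the running time should be close to the number of non-zero entries. Even comparing every vector with every cluster is too slow.

A simple argument shows that every partition is within a factor $\log_2(1+K)$ of optimal. We know of no earlier guarantee that improves on this.

**Our Contributions.**

1) We give SPRAG, a randomized algorithm with expected ratio $O(\sqrt{\log K/\log\log K})$. It returns balanced clusters, runs in almost-linear time, and assumes only that the vectors are non-negative (Theorem 3).

2) We extend it to a trade-off between time and ratio that reaches constant ratios (Theorem 4). We also give an approximation scheme for a single balanced two-way split (Proposition 5).

3) We prove that the sum-of-squares hierarchy cannot improve this trade-off beyond constant factors in the ratio (Theorem 6).

4) We extend the lower bound to all algorithms, assuming an average-case hypothesis (Corollary 7). We do not prove NP-hardness.

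## 2 Problem Formulation and Notation

The input consists of non-zero vectors $z^1,\dots,z^d\in\mathbb R_+^p$, with $\mathrm{nnz}$ non-zero entries in total, and an integer $K\le d$. Logarithms are base two. A *ranking* $\pi$ is an ordered list of coordinates. We write $\pi(l)$ for the position of $l$, with $\pi(l)=\infty$ if $l$ is omitted. Define

$$\mathrm{DCG}(\pi,z)=\sum_l \frac{z_l}{\log(1+\pi(l))}.$$

Dividing by $\max_\pi \mathrm{DCG}(\pi,z)$ gives nDCG. We absorb this factor into $z$. Our algorithms work under any scaling of the vectors.

**The Objective.** The value of a partition $\mathcal F=\{F_1,\dots,F_K\}$ of $[d]$ is

$$\mathrm{val}(\mathcal F)=\sum_{k=1}^K\max_\pi\sum_{i\in F_k}\mathrm{DCG}(\pi,z^i).$$

The best ranking for $F_k$ sorts the coordinates of $\sum_{i\in F_k}z^i$. Let $\mathrm{OPT}_K$ be the largest value of a partition with at most $K$ parts. Every partition has value at least $\mathrm{OPT}_1$. A partition is *balanced* if its parts have size $\lfloor d/K\rfloor$ or $\lceil d/K\rceil$. An algorithm has *ratio* $\alpha$ if its expected value is at least $\mathrm{OPT}_K/\alpha$.

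**Notation.** Except in Proposition 5, we assume $K\ge4$ and set

$$\lambda=\log K,\qquad \alpha_K=\sqrt{\lambda/\log\lambda}.$$

The *mass* of coordinate $l$ is $\sum_i z^i_l$. Let $H$ consist of the $\min(p,K^3)$ coordinates of largest mass, and let $Z$ be their total mass. Put $w_i=Z^{-1}\sum_{l\in H}z^i_l$. For $w_i>0$, let $\rho_i$ be the distribution on $H$ proportional to $z^i$. A *word* is a sequence of coordinates.

We use unit-cost arithmetic and sampling. The notation $\tilde O$ hides factors polylogarithmic in the input size.

## 3 Related Works

**Clustering around Rankings.** The splitting rule of DEFRAG-N is adapted from Prabhu and Varma [2014]. Iyer and Bilmes [2013] relate the nDCG loss to Lovász–Bregman divergences and clustering. Fattahi et al. [2025] study a different problem in which the inputs are themselves rankings.

**Segmentation and Diversified Ranking.** Our problem is a segmentation problem in the sense of Kleinberg et al. [2004]. Their catalog problem replaces the discount by a sharp cutoff. Bansal et al. [2010] and Abboud et al. [2022] give approximation schemes for one diversified ranking under DCG. Proposition 5 follows their idea of enumerating a short prefix and using the slow decay of the discount.

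**Conditioning on a Few Coordinates.** Grouping by small tuples is central to the densest subgraph algorithm of Bhaskara et al. [2010]. Our entropy argument is a relative of correlation rounding [Barak et al., 2011; Raghavendra and Tan, 2012].

**Sum-of-Squares Gaps.** We use the pseudo-expectation construction of Grigoriev [2001], Schoenebeck [2008] and Tulsiani [2009]. The closest gap instances we know are those of Bhaskara et al. [2012], which imitate a single dense subgraph. Here, dense pieces must cover all the vectors, and the gap must survive taking logarithms of their sizes. We obtain the covering by randomizing the assignment, in the spirit of Feige and Kilian [1998]. We obtain the larger gap from folded Reed–Solomon codes [Guruswami and Rudra, 2008], analysed as in Guruswami et al. [2009].

## 4 Sampled-Prefix Ranking Agglomeration

The logarithmic discount makes it cheap to combine many rankings. This lets us build too many groups and merge them afterwards.

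**Lemma 1.**

*(a) Given rankings $\pi_1,\dots,\pi_B$, there is a ranking $\pi$ with $\pi(l)\le B\min_b\pi_b(l)$ for all $l$.*

*(b) Given a division of $[d]$ into at most $KB$ groups, one can find in linear time a balanced $K$-partition in which each part meets at most $5B$ groups.*

Part (a) gives $\mathrm{OPT}_K\le\log(1+K)\,\mathrm{OPT}_1$, the baseline mentioned in §1.

> **Algorithm 1: Bucket$(M,t)$**
>
> Set $B=\binom{M+t}{t}$ and $m=\lceil128K(M\lambda)^t\rceil$.
>
> 1. Draw $m$ independent training words. For each, draw $i\sim w$ and then $t$ independent letters from $\rho_i$.
> 2. For a multiset $S$ of size $j<t$, let $n(S,l)$ count the training words whose first $j$ letters form $S$ and whose next letter is $l$. Let $\pi_S$ list the coordinates with $n(S,l)>0$ by decreasing count.
> 3. Each $i$ with $w_i>0$ draws $\lceil\lambda^t\rceil$ fresh words of length $t$ from $\rho_i$. Join $i$ to the multiset $S$ of each proper prefix of these words, including the empty prefix. Give this edge the score $\sum_l z^i_l/\log(1+10B\pi_S(l))$.
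> 4. Greedily select at most $KB$ multisets, aiming to maximize the sum over $i$ of its best score to a selected multiset.
> 5. Group the vectors by their best selected multiset, with one more group for those that have none. Apply Lemma 1(b).

**SPRAG: Sampled-Prefix Ranking AGglomeration.** For $1\le\alpha\le\alpha_K$, let $R_0$ and $R_1$ be the least powers of two that are at least $\lambda/\alpha^2$ and $\lambda/\alpha$, respectively. SPRAG runs

$$\mathrm{Bucket}\big(2^R,\lceil\sqrt{\lambda/R}\,\rceil\big)\qquad\text{for }R=R_0,2R_0,\dots,R_1.$$

It makes one more run to handle the first $M_0$ positions, and returns the best partition found. There are two variants of this extra run.

**Fast variant.** Here $\alpha=\alpha_K$ and $M_0=\lceil\lambda^{1/4}\rceil$. The extra run is $\mathrm{Bucket}(M_0,\lceil\lambda^{3/4}\rceil)$.

**Exhaustive variant.** Here $M_0=\lfloor K^{1/\alpha^2}\rfloor$. The extra run enumerates all lists of at most $M_0$ coordinates of $H$. It greedily selects $K$ of them, groups each vector with its best selected list, and applies Lemma 1(b).

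**Why a square root appears.** Suppose each optimal cluster has much of its mass on $2^R$ coordinates. The identity of a cluster carries at most $\lambda$ bits. After a typical prefix of a $t$-letter word, the next letter therefore has about $R+\lambda/t$ bits of uncertainty. There are at most about $K2^{tR}$ useful prefixes, and merging their groups adds $tR$ to the logarithm of each position. The sum $\lambda/t+tR$ is minimized at order $\sqrt{\lambda R}$, compared with $R$ for the optimum.

## 5 Performance Guarantees

Fix an optimal solution, and let $\pi_i^*$ be the ranking of the cluster containing $i$. Define

$$T_i=\{l\in H:\pi_i^*(l)\le M\},\qquad Z_M=\sum_i\sum_{l\in T_i}z^i_l.$$

The following lemma is the main step.

**Lemma 2.** *For all integers $M,t\ge1$, Bucket$(M,t)$ returns a balanced partition $\mathcal F$ with*

$$Z_M\le O\Big(\frac\lambda t+\log\binom{M+t}{t}+\log\lambda\Big)\cdot\mathbb E\,\mathrm{val}(\mathcal F).$$

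**Theorem 3.** *The fast variant returns a balanced $K$-partition and has ratio $O(\sqrt{\log K/\log\log K})$. Its running time is*

$$\tilde O(\mathrm{nnz})\cdot2^{O(\lambda^{3/4}\log\lambda)}=\tilde O(\mathrm{nnz})\cdot K^{o(1)}.$$

**Theorem 4.** *For $1\le\alpha\le\alpha_K$, the exhaustive variant returns a balanced $K$-partition and has ratio $O(\alpha)$. Its running time is $\tilde O(\mathrm{nnz})\cdot K^{O(K^{1/\alpha^2})}$.*

**Balanced Output.** Both theorems compare with the unrestricted optimum. Taking $K=\lceil d/d_0\rceil$ meets the limit $d_0$ on cluster sizes that DEFRAG imposes.

**No Separation Assumption.** A vector may have most of its mass outside the top positions of its optimal ranking. The repeated draws in Step 3 allow for this.

**A Single Split.** The problem that DEFRAG-N treats heuristically at each node can be solved almost exactly. We make no claim that good splits compose into a good tree.

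**Proposition 5.** *For fixed $\varepsilon\in(0,1)$, a balanced 2-partition with at least $1-2\varepsilon$ times the best balanced value can be found deterministically in time $\tilde O(\mathrm{nnz})$.*

## 6 Lower Bounds

**The Relaxation.** Let the Boolean variable $X_{klr}$ indicate that ranking $k$ puts coordinate $l$ in position $r$. Let $Y_{ik}$ indicate that $i\in F_k$. The constraints are $X_{klr}^2=X_{klr}$, $Y_{ik}^2=Y_{ik}$, and

$$\sum_rX_{klr}=\sum_lX_{klr}=\sum_kY_{ik}=1,\qquad\sum_iY_{ik}=d/K.$$

Our instances have $K\mid d$. The objective is $\sum_{i,k,l,r}Y_{ik}X_{klr}z^i_l/\log(1+r)$.

A *degree-$\Delta$ pseudo-expectation* is a linear functional on polynomials of degree at most $\Delta$. It maps $1$ to $1$, is non-negative on squares, and vanishes on multiples of the constraints. Let $\mathrm{SOS}_\Delta$ be the largest value that such a functional gives the objective.

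Call a pair of positive integers $(g,R)$ *admissible* if $16\mid R$ and $(52g^2R)^6\le2^{R/16}$. The inequality holds whenever $R\ge C_0\log(2g)$, for an absolute constant $C_0$.

**Theorem 6.** *For each admissible $(g,R)$ there is an instance of binary vectors with equal support sizes, with $\log K=\Theta(g^2R)$, $d\le K^2$ and $p\le K$, such that*

$$\mathrm{SOS}_\Delta\ge\frac g6\,\mathrm{OPT}_K\qquad\text{for }\Delta=2^{R/8}=K^{\Omega(1/g^2)}.$$

The degree-$\Delta$ program has size $K^{O(\Delta)}$ on these instances, so this matches Theorem 4 up to a constant factor in the ratio. Taking $R=\Theta(\log g)$ gives a gap of $\Omega(\alpha_K)$ at any fixed polylogarithmic degree, which matches Theorem 3. The bound also holds without the balance constraints.

**The Instances.** Set

$$n=2^R,\quad L=gR,\quad\kappa=52g,\quad h=(\kappa L)^2,\quad s=h^3,\quad N=2^{12L}.$$

Admissibility says that $s\le n^{1/16}$. Choose a prime $Q\in[h^4,2h^4]$ and a generator $\zeta$ of $\mathbb F_Q^*$. Let $a$ be least with $h^a>2^L$, and put $\Sigma=\mathbb F_Q^a$ and $q=|\Sigma|$. Then

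$$a\le L,\qquad sa\le Q-1,\qquad 2^{4L}\le q\le2^{10L}.$$

The code $\mathcal C\subseteq\Sigma^s$ has one word for each polynomial $u$ over $\mathbb F_Q$ of degree below $\kappa a$. Its symbols are

$$u_j=\big(u(\zeta^{(j-1)a}),\dots,u(\zeta^{ja-1})\big),\qquad j\in[s].$$

By interpolation, restriction to any $\kappa$ positions is a bijection from $\mathcal C$ to $\Sigma^\kappa$. Set $K=|\mathcal C|=q^\kappa$, so that $208g^2R\le\log K\le520g^2R$.

A *random system* has unknowns $f(j,v)\in\Sigma$, for $j\in[s]$ and $v\in[n]$, and $N$ independent constraints. A constraint $c$ consists of uniform $v^c\in[n]^s$ and $b^c\in\Sigma^s$. Writing $f|_c=(f(j,v^c_j))_j$, it requires $f|_c-b^c\in\mathcal C$.

The clustering instance has coordinates $(j,v,\sigma)\in[s]\times[n]\times\Sigma$. For each constraint $c$ and each $u\in\mathcal C$, it contains the indicator vector of

$$\{(j,v^c_j,b^c_j+u_j):j\in[s]\}.$$

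Thus $d=NK\le K^2$ and $p=snq\le2^{12L}\le K$. All vectors have the same normalizing factor, which we omit.

**General Algorithms.** A *planted system* is obtained from a random one by drawing a uniform $f$. Each $b^c$ is then, independently with probability $1/2$, replaced by a uniform element of $f|_c+\mathcal C$.

**Hypothesis.** *There is $\varepsilon_0>0$ such that, along every sequence of admissible pairs with $R\to\infty$, no randomized algorithm with running time $2^{n^{\varepsilon_0}}$ distinguishes random from planted systems with advantage $1/3$.*

This is an assumption in the style of Feige [2002]. Its alphabet grows and its arity may grow, and we do not derive it from a standard conjecture. Only the next statement uses it.

**Corollary 7.** *Assume the hypothesis. Then no randomized polynomial-time algorithm has ratio $o(\alpha_K)$. Moreover, there is $c_0>0$ such that no fixed ratio $\alpha\ge1$ is attainable in time $\exp(K^{c_0/\alpha^2})\cdot\mathrm{poly}(\mathrm{nnz})$.*

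## A Algorithmic Details from §4

### A.1 Proof of Lemma 1

(a) List the first entry of each ranking, then the second entry of each, and so on, skipping repetitions.

(b) Let $b=\lfloor d/K\rfloor$, and call a group small if its size is at most $b/B$. Distribute the small groups, at most $B$ to each cluster. Each cluster now has at most $b$ members.

List the remaining vectors group by group, and fill the clusters to their prescribed sizes with consecutive segments of this list. A segment has length at most $2b$, so it contains at most $2B$ whole groups and meets at most two others. Each cluster therefore meets at most $3B+2\le5B$ groups. ∎

### A.2 Greedy Selection

The sum of best scores is a monotone submodular function of the selected set. For such functions under a cardinality bound, the threshold greedy algorithm of Badanidiyuru and Vondrák [2014] attains a $1-1/e-\varepsilon$ fraction of the optimum. For fixed $\varepsilon$, it evaluates each candidate's marginal gain a logarithmic number of times. Here an evaluation costs the degree of the candidate. We therefore obtain at least half the optimal total score in time near-linear in the number of edges.

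Step 5 has at most $2KB$ groups, so each cluster meets at most $10B$ of them. By Lemma 1(a), $\mathrm{val}(\mathcal F)$ is at least the total score selected in Step 4.

### A.3 Time Complexity

Only non-zero counts are stored. Vector $i$ has $O(t\lambda^t)$ edges, and each score takes one pass over its non-zero entries. All calls made by SPRAG have $t=O(\lambda)$, and $K\le d\le\mathrm{nnz}$. Each call therefore takes time $\tilde O(\mathrm{nnz}\cdot(M\lambda)^t)$.

## B Proofs from §5

Ranking $H$ first shows that

$$\mathrm{OPT}_1\ge\frac Z{\log(1+K^3)}\ge\frac Z{4\lambda}.\tag{1}$$

### B.1 Proof of Lemma 2

For $w_i>0$, put $\delta_i=\rho_i(T_i)$. Define

$$G=\{i:\delta_i\ge1/\lambda\},\qquad\gamma=\sum_{i\in G}w_i\delta_i.$$

Then $Z_M\le\gamma Z+Z/\lambda$, and $Z/\lambda\le4\,\mathrm{val}(\mathcal F)$ by (1). It remains to bound $\gamma Z$, and we may assume $\gamma\ge1/\lambda$.

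**A distribution on useful words.** For $i\in G$, let $\bar\rho_i$ be $\rho_i$ conditioned on $T_i$. Consider the following experiment, which is used only in the analysis:

- Draw $i\in G$ with probability $w_i\delta_i/\gamma$.
- Draw $y=(y_1,\dots,y_t)$ from $\bar\rho_i^{\,t}$.
- Draw $j$ uniformly from $\{0,\dots,t-1\}$, and let $S$ be the multiset $\{y_1,\dots,y_j\}$.

Let $\mu$ be the law of $y$. Its support has at most $KM^t$ words.

The probability that a training word starts with $y_1,\dots,y_j$ is

$$P(y_1,\dots,y_j)=\sum_iw_i\prod_{r\le j}\rho_i(y_r).$$

Since $\delta_i^{1-t}/\gamma\le\lambda^t$ for $i\in G$, we have

$$\mu(y)\le\lambda^tP(y).\tag{2}$$

**The next letter is predictable.** Put $\theta=P(y_1,\dots,y_{j+1})/P(y_1,\dots,y_j)\le1$. The logarithms telescope when we average over $j$. The entropy of $\mu$ is at most $\lambda+t\log M$, so (2) gives

$$\mathbb E\log\frac1\theta=\frac1t\,\mathbb E\log\frac1{P(y)}\le\frac\lambda t+\log(M\lambda)=:\eta.$$

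By Markov's inequality, $\theta\ge2^{-4\eta}$ with probability at least $3/4$. By the bound on the support, $\mu(y)\ge1/(4KM^t)$ with probability at least $3/4$. Using (2) and the choice of $m$, with probability at least $1/2$ we have both

$$\theta\ge2^{-4\eta}\qquad\text{and}\qquad mP(y)\ge32.\tag{3}$$

**The counts detect it.** Fix $y$ and $j$ satisfying (3). Write $l=y_{j+1}$ and $n(S)=\sum_{l'}n(S,l')$.

The function $P$ is symmetric in its arguments, so $\mathbb E\,n(S,l)=\theta\,\mathbb E\,n(S)$. The count $n(S,l)$ is binomial with mean at least $mP(y)\ge32$. By Chebyshev's inequality, it is at least half its mean with probability at least $7/8$. By Markov's inequality, $n(S)$ is at most eight times its mean with probability at least $7/8$. When both events occur,

$$\pi_S(l)\le\frac{n(S)}{n(S,l)}\le\frac{16}\theta\le2^{4\eta+4}.$$

Over the experiment and the training words together, this bound holds with probability at least $3/8$.

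Given $i$ and the prefix, $l$ has law $\bar\rho_i$. Also, $Zw_i\delta_i\bar\rho_i(l)=z^i_l$ for $l\in T_i$. Therefore

$$\sum_{i\in G}\mathbb E\Big[\sum_{l\in T_i}z^i_l\,\mathbf 1\{\pi_S(l)\le2^{4\eta+4}\}\;\Big|\;i\Big]\ge\frac38\gamma Z.\tag{4}$$

**A good selection exists.** Let $\mathcal S^*$ consist of all multisets of size below $t$ whose elements lie in a single set $T_i$. There are at most $K$ different sets $T_i$, so $|\mathcal S^*|\le KB$.

For $i\in G$, each word drawn in Step 3 lies in $T_i^t$ with probability at least $\lambda^{-t}$. With probability at least $1/2$, some word does. Conditioned on this, the first such word has law $\bar\rho_i^{\,t}$ and is independent of the training words.

All proper prefixes of that word give neighbours of $i$ in $\mathcal S^*$. The best of their scores is at least their average. By (4), the expected total score of $\mathcal S^*$ is at least

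$$\frac{3\gamma Z}{16\log(1+10B\cdot2^{4\eta+4})}.$$

By §A.2, $\mathbb E\,\mathrm{val}(\mathcal F)$ is at least half of this. Since $M\le B$, the lemma follows. ∎

### B.2 Proofs of Theorems 3 and 4

Let $A$ be the expected value returned by SPRAG. It is at least $\mathrm{OPT}_1$, and at least the expected value of each run. We split

$$\mathrm{OPT}_K=\sum_{i,l}\frac{z^i_l}{\log(1+\pi_i^*(l))}$$

into four kinds of terms, writing $r=\pi^*_i(l)$.

**Late positions.** If $r>2^{\lambda/\alpha}$, then $\log(1+Kr)\le(1+\alpha)\log(1+r)$. Apply Lemma 1(a) to the $K$ optimal rankings. It shows that these terms total at most $(1+\alpha)\mathrm{OPT}_1$.

**Light coordinates.** Every remaining term has $r\le K$, so these terms involve at most $K^2$ coordinates. A coordinate outside $H$ has mass at most $Z/K^3$. The remaining terms with $l\notin H$ thus total at most $Z/K$, which is $O(A)$ by (1).

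**Middle positions.** Consider $l\in H$ with $M_0<r\le2^{\lambda/\alpha}$. Assign the term to the least $R\in\{R_0,2R_0,\dots,R_1\}$ with $r\le2^R$.

If $R>R_0$, its discount is at most $2/R$. If $R=R_0$, then in both variants

$$\log r\ge\frac{\lambda}{4\alpha^2}\ge\frac{R_0}8,$$

so its discount is at most $8/R$.

We have $\log\lambda\le R\le2\lambda$. Lemma 2, together with $\binom{M+t}t\le(M+1)^t$, gives $Z_{2^R}=O(\sqrt{\lambda R})\,A$. The middle terms therefore total at most

$$\sum_R\frac{8Z_{2^R}}R=O(A)\sum_R\sqrt{\lambda/R}=O(\alpha)A,$$

because the last sum is geometric.

**Early positions.** The terms with $l\in H$ and $r\le M_0$ remain. In the fast variant, we use Lemma 2 with $\binom{M+t}t\le(t+1)^M$. These terms total at most

$$Z_{M_0}=O(\lambda^{1/4}\log\lambda)A=O(\alpha_K)A.$$

In the exhaustive variant, truncate each optimal ranking at $M_0$ and delete its coordinates outside $H$. This gives $K$ enumerated lists that collect at least the early terms. Greedy selection loses at most a factor of two. Lemma 1 loses at most a factor of three, since $\log(1+5r)\le3\log(1+r)$. The early terms thus total at most $6A$.

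Adding the four bounds gives $\mathrm{OPT}_K=O(\alpha)A$.

**Running time.** By §A.3, the call with parameter $R$ has overhead $2^{O(\sqrt{\lambda R})}$. In the fast variant, $R\le2\sqrt{\lambda\log\lambda}$, and the extra run has overhead $2^{O(\lambda^{3/4}\log\lambda)}$. In the exhaustive variant, these calls have overhead $K^{O(1)}$, and there are at most $(K^3+1)^{M_0}$ lists. ∎

### B.3 Proof of Proposition 5

Let $M=4^{\lceil1/\varepsilon\rceil}$. Let $H'$ consist of the $\min(p,M^3)$ heaviest coordinates, with total mass $Z'$.

Enumerate all $J\subseteq H'$ with $|J|\le2M$, and all pairs of orders on $J$. Extend both orders by listing the other coordinates by decreasing mass. For each resulting pair of rankings, find the best balanced split by sorting the differences of the two scores. There are $O_\varepsilon(1)$ pairs.

Take an optimal balanced split with rankings $\pi_1,\pi_2$, and put $r_l=\min(\pi_1(l),\pi_2(l))$. Consider the trial with $J=\{l\in H':r_l\le M\}$ and the orders induced by $\pi_1,\pi_2$. Evaluate it on the optimal split.

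Coordinates of $J$ lose nothing. The other coordinates have the same positions in both new rankings, so ordering them by mass is at least as good as ordering them by $r_l$. In the latter order, a coordinate with $r_l>M$ has position at most $2M+2r_l\le4r_l$. It loses a factor of at most $1+2/\log M\le1+\varepsilon$.

At most $2M$ coordinates remain, all outside $H'$. Their original contribution is at most

$$\frac{2Z'}{M^2}\le\frac{2\log(1+M^3)}{M^2}\,\mathrm{OPT}_1\le\varepsilon\,\mathrm{OPT}_1.$$

Since the optimal balanced value is at least $\mathrm{OPT}_1$, the claim follows. ∎

## C Proofs from §6

We first show that the instance of a random system has no good partition. We then construct a pseudo-expectation with a large objective value.

### C.1 No Good Partition Exists

**Lemma 8.** *If $A\subseteq\Sigma$ and $|A|\le2^L$, then at most $q$ words of $\mathcal C$ have $s/L$ or more symbols in $A$.*

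*Proof.* We follow Guruswami et al. [2009]. Since $h^a>|A|$, some non-zero polynomial $\Phi$ in $a$ variables, with individual degrees below $h$, vanishes on $A$. For a word $u$ as in the statement, the polynomial

$$\Phi\big(u(x),u(\zeta x),\dots,u(\zeta^{a-1}x)\big)$$

has at least $s/L$ roots. Its degree is below $\kappa a^2h\le\kappa^3L^4<s/L$, so it is zero.

The polynomial $x^{Q-1}-\zeta$ is irreducible over $\mathbb F_Q$ [Guruswami and Rudra, 2008]. In the field it defines, $u(\zeta x)=u(x^Q)=u(x)^Q$. Hence $u$ is a root of

$$\Phi\big(W,W^Q,\dots,W^{Q^{a-1}}\big).$$

Since $h\le Q$, this univariate polynomial is non-zero and has degree below $q$. Distinct words give distinct field elements, because $\kappa a\le Q-1$. ∎

**Lemma 9.** *With probability at least $1-2^{-s}$, the instance of a random system has $\mathrm{OPT}_K\le3ds/L$.*

*Proof.* Fix a set $T$ of $2^L$ coordinates. Say that $T$ *hits* a vector if it contains at least $s/L$ of the vector's support. Say that it hits a constraint if it hits one of that constraint's vectors.

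Given $v^c$ and $u$, the symbols $b^c_j+u_j$ are independent and uniform. Each gives a coordinate of $T$ with probability at most $2^L/q\le2^{-3L}$. As $K\le2^s$, a constraint is hit with probability at most

$$K\cdot2^s\cdot(2^{-3L})^{s/L}\le2^{-s}.$$

The constraints are independent, and $p,N\le2^{s/4}$. The probability that some $T$ hits $2^L$ constraints is therefore at most

$$p^{2^L}(N2^{-s})^{2^L}\le2^{-s}.$$

Suppose no $T$ does. For each constraint $c$, apply Lemma 8 to

$$A=\{\sigma-b^c_j:(j,v^c_j,\sigma)\in T\}.$$

It shows that $T$ hits at most $q$ vectors of $c$. So $T$ hits at most $2^Lq\le2^{11L}$ vectors in all.

Now take any ranking, extend it to all coordinates, and let $T$ be its first $2^L$ entries. A vector that is not hit gains at most $s/L$ from $T$ and at most $s/L$ from later positions. Every vector gains at most $s$. Hence

$$\mathrm{OPT}_K\le\frac{2ds}L+K2^{11L}s=ds\Big(\frac2L+2^{-L}\Big)\le\frac{3ds}L.\qquad∎$$

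### C.2 A Pseudo-Expectation for the System

Put $D=n^{1/4}$. The *weight* of an $\mathbb F_Q$-linear form in $f$ is the number of unknowns $f(j,v)$ on which it depends.

A *check* of $c$ is a form $\chi_c(f|_c)$, where $\chi_c$ is linear and vanishes on $\mathcal C$. Any $\kappa$ symbols of a codeword can be chosen freely, so a non-zero check has weight at least $\kappa+1$.

**Lemma 10.** *With probability at least $1-2/n$, for every $e\le D$, any sum of non-zero checks of $e$ distinct constraints has weight at least $e$.*

*Proof.* Reveal the $se$ occurrences of unknowns in $e$ fixed constraints one at a time. Each repeats an earlier one with conditional probability at most $e/n$. Since $se\le\sqrt n$, the probability of $26ge$ or more repetitions is at most

$$\binom{se}{26ge}\Big(\frac en\Big)^{26ge}\le\Big(\frac{se}n\Big)^{26ge}\le n^{-13ge}.$$

There are at most $N^e=n^{12ge}$ choices of constraints. Summing over $e$ bounds the failure probability by $2/n$.

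Outside this event, at most $52ge=\kappa e$ occurrences belong to unknowns that appear more than once. The checks involve at least $(\kappa+1)e$ occurrences, so at least $e$ of them cannot cancel. ∎

Fix a system that satisfies the conclusions of Lemmas 9 and 10.

A *derivation* of a form $\chi$ expresses it as a sum of non-zero checks of at most $D$ distinct constraints. The empty sum derives zero. If $\chi$ has weight at most $D/2$, then by Lemma 10 any derivation of it uses at most $D/2$ constraints. The derivation is then unique, because the difference of two derivations is a derivation of zero.

Let $\omega=\exp(2\pi\mathrm i/Q)$. For $\chi$ of weight at most $D/2$, define

$$\tilde{\mathbb E}\,\omega^{\chi(f)}=\begin{cases}\omega^{\sum_c\chi_c(b^c)}&\text{if $\chi$ has derivation }\sum_c\chi_c,\\0&\text{if it has none.}\end{cases}$$

Extend this linearly. Then $\tilde{\mathbb E}$ is defined on all sums of functions of at most $D/2$ unknowns. It is real on real functions, and $\tilde{\mathbb E}1=1$.

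**Positivity.** Call two forms of weight at most $D/4$ equivalent if their difference has a derivation. Two such derivations use at most $D$ constraints together, so they can be added. The relation is therefore an equivalence relation. By uniqueness, the corresponding phases multiply.

The matrix $\big(\tilde{\mathbb E}\,\omega^{(\chi-\chi')(f)}\big)_{\chi,\chi'}$ thus has one block $vv^*$ for each class. Here $v_\chi=\tilde{\mathbb E}\,\omega^{(\chi-\chi_0)(f)}$, for a representative $\chi_0$ of the class. The matrix is positive semidefinite. Hence $\tilde{\mathbb E}\phi^2\ge0$ for every real sum $\phi$ of functions of at most $D/4$ unknowns.

In particular, $\tilde{\mathbb E}$ is non-negative on non-negative functions of $f|_c$. This follows by taking square roots, since $s\le D/4$.

**Constraints.** The indicator that $c$ is satisfied is the average of $\omega^{\chi_c(f|_c-b^c)}$ over all checks of $c$. Its pseudo-expectation is therefore one.

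### C.3 Proof of Theorem 6

We map every assignment $f$ to a feasible solution of the integer program. Index the clusters by codewords $k\in\mathcal C$.

**Rankings.** Fix a bijection $\beta:[s]\times[n]\to[sn]$. Fix also a bijection $\iota:\Sigma\to\{0,\dots,q-1\}$ with $\iota(0)=0$. Set

$$\pi_k(j,v,\sigma)=\beta(j,v)+sn\cdot\iota\big(\sigma-f(j,v)-k_j\big).$$

**Clusters.** Let $u^c(f)$ be the unique codeword that agrees with $f|_c-b^c$ in the first $\kappa$ positions. Put the vector $(c,u)$ in cluster $u-u^c(f)$. Each cluster receives exactly one vector from each constraint, so the partition is balanced.

Under this map, each $X$ variable depends on one unknown, and each $Y$ variable depends on at most $\kappa$ unknowns. All constraints of the program hold identically in $f$. For $\Delta=n^{1/8}$ we have $\kappa\Delta\le D/2$. Substitution followed by $\tilde{\mathbb E}$ is therefore a degree-$\Delta$ pseudo-expectation.

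The contribution of $(c,u)$ to the objective is a non-negative function of $f|_c$. Suppose $f$ satisfies $c$, and let $k$ be the cluster of this vector. Then $b^c+u=f|_c+k$, so its whole support lies in the first $sn$ positions of $\pi_k$. Its contribution is then at least

$$\frac s{\log(1+sn)}\ge\frac s{2R}.\tag{5}$$

For every $f$, the contribution is thus at least $s/(2R)$ times the indicator that $c$ is satisfied. By §C.2, its pseudo-expectation is at least $s/(2R)$. Summing over the vectors and using Lemma 9 gives

$$\mathrm{SOS}_\Delta\ge\frac{ds}{2R}=\frac g6\cdot\frac{3ds}L\ge\frac g6\,\mathrm{OPT}_K.\qquad∎$$

### C.4 Proof of Corollary 7

The instance is built from a system in time $\mathrm{poly}(K)$. For a random system, Lemma 9 gives $\mathrm{OPT}_K\le3ds/L$ with probability $1-o(1)$.

For a planted system, the hidden $f$ satisfies at least a third of the constraints with probability $1-o(1)$. The solution constructed in §C.3 then has value at least $ds/(6R)$, by (5). On such an instance, an algorithm with ratio at most $g/36$ has expected value at least $6ds/L$.

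Values never exceed $ds$, so one run exceeds $4ds/L$ with probability at least $2/L$. Hence $O(L)$ runs distinguish the two distributions with advantage at least $1/3$.

For the first claim, let $g\to\infty$ and take $R=16\lceil C\log g\rceil$, with $C$ large in terms of $C_0$ and $\varepsilon_0$. Then $\alpha_K=\Theta(g)$, so a ratio of $o(\alpha_K)$ is eventually below $g/36$. Also,

$$\mathrm{poly}(K)=2^{O(g^2\log g)}\le2^{n^{\varepsilon_0}}.$$

A polynomial-time algorithm with that ratio would contradict the hypothesis.

For the second claim, fix $g=\lceil36\alpha\rceil\le37\alpha$ and let $R\to\infty$. Then $K\le n^{520g^2}$. Taking $c_0=\varepsilon_0/(1040\cdot37^2)$ gives $K^{c_0/\alpha^2}\le n^{\varepsilon_0/2}$. An algorithm with the stated running time would again contradict the hypothesis. ∎
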